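\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\trace}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{Im}}
\newcommand{\nullspace}{\operatorname{Ker}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{Low-rank solutions of Semidefinite Packing Problems\\ without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sagnol's theorem that a feasible and bounded semidefinite
packing problem whose objective matrix has rank $r$ has a solution of rank at most $r$.
Any feasible matrix is a sum of terms $\vec{x}\vec{x}^T$ of which at most $r$
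contribute to the objective, and packing constraints allow us to delete the others.
No duality, constraint qualification or perturbation is needed. The same argument
gives Sagnol's results on ``combined'' problems.
\end{abstract}

\paragraph{Keywords}
Semidefinite packing, Low-rank solutions, Rank-one decomposition, SOCP.

\section{Introduction}

This note is about the \emph{semidefinite packing problem} of Iyengar, Phillips and
Stein~\cite{IPS05}:
\begin{align}
 \max &\quad \langle C,X\rangle \tag{P}\label{P}\\
 \textrm{s.t.} &\quad \langle M_i,X\rangle\leq b_i,\qquad i\in[l],\nonumber\\
 &\quad X\succeq0.\nonumber
\end{align}
The data $C,M_1,\ldots,M_l$ are real symmetric positive semidefinite matrices of order
$n$. We write $\langle A,B\rangle=\trace(A^TB)$ and $[l]=\{1,\ldots,l\}$; vectors are
in boldface, and $\range$ and $\nullspace$ stand for range and nullspace. Throughout,
\[
 r:=\rank C,\qquad S:=M_1+\cdots+M_l.
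\]

Sagnol~\cite{Sag11} proved that if \eqref{P} is feasible and bounded, then it has a
solution of rank at most $r$. The analogous fact for linear packing problems is
obvious: a variable that does not appear in the objective can be set to zero. We show
that this reasoning also works for \eqref{P}, once the ``variables'' are taken to be
the terms of a suitable decomposition of $X$. Section~2 states the theorem and
Section~3 extends it to combined problems. The proof of the theorem is in Section~4,
which uses no outside result beyond elementary linear algebra and the extreme value
theorem. The extension is proved in the appendix.

\paragraph{Related work}
The rank bounds of Barvinok~\cite{Bar95} and Pataki~\cite{Pat98} depend on the number
of constraints, whereas Sagnol's depends only on the objective. The only earlier proof
of the general statement known to us is the original one. It projects the problem twice
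to make it and its dual strictly feasible. It then uses strong duality and
complementary slackness to settle the case in which every $M_i$ is positive definite.
Finally, it replaces $M_i$ by $M_i+\varepsilon I$, bounds the primal and dual solutions
uniformly in $\varepsilon$, and passes to the limit in the Karush--Kuhn--Tucker (KKT)
conditions. Of these steps we keep only the first projection, onto $\range S$, which we
use to see that a maximum is attained. For $r=1$, a second argument through the bidual
is sketched in~\cite{Sag11}, and the instances coming from $\vec{c}$-optimal design are
treated directly in~\cite{Sag11b}. Similar rank bounds for a log-determinant objective
appear in the KKT-based studies of Vu~\cite{Vu11} and Loyka~\cite{Loy20}.

The linear algebra that we use is not new. Nemirovski, Roos and Terlaky~\cite{NRT99}
rotate a factor of $X$ so as to diagonalize the objective, and then combine its columns
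with random signs to get an approximate solution of rank one. We borrow their rotation,
and delete columns instead. When all the columns that lie in $\nullspace C$ are deleted,
the part removed is the shorted operator of Krein and Anderson~\cite{And71}, and the
part kept is the Nystr\"om approximation $XC(CXC)^\dagger CX$ (cf.~\cite{Git11}). For
$C=\vec{c}\vec{c}^T$ the surviving column is $X\vec{c}/\sqrt{\vec{c}^TX\vec{c}}$, a
formula used to prove that relaxations are tight in beamforming; see
e.g.~\cite[Eq.~(33)]{Liu20}. Our contribution is the observation that this device
proves Sagnol's theorem in full.

\section{Main result and consequences}

\subsection{The main result}

The following statement contains Theorems~1 and~2 of~\cite{Sag11} (we follow the
numbering of the arXiv version). The main theorem of that paper is the implication
$(ii)\Rightarrow(iii)$.

\begin{theorem}[Sagnol]\label{theo:main}
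The following are equivalent:
\begin{itemize}
 \item[(i)] Problem~\eqref{P} is feasible and its objective is bounded above;
 \item[(ii)] $b_i\geq0$ for all $i\in[l]$, and $\range C\subseteq\range S$;
 \item[(iii)] Problem~\eqref{P} has an optimal solution of rank at most $r$.
\end{itemize}
\end{theorem}

The proof compares \eqref{P} with its restriction to matrices
$X=\sum_{j=1}^r\vec{x}_j\vec{x}_j^T$, that is, with its factorized form in the sense of
Burer and Monteiro~\cite{BM03}:
\begin{align}
 \max_{\vec{x}_1,\ldots,\vec{x}_r\in\R^n} &\quad
   \sum_{j=1}^r\vec{x}_j^TC\vec{x}_j \tag{$\mathrm{P}_r$}\label{Pr}\\
 \textrm{s.t.} &\quad \sum_{j=1}^r\vec{x}_j^TM_i\vec{x}_j\leq b_i,
   \qquad i\in[l].\nonumber
\end{align}
(If $r=0$, the sums are empty and $X=0$.)

\subsection{The rank-one case}

When $r=1$ one recovers the second order cone program of~\cite[Corollary~3]{Sag11}, on
which the applications to the design of experiments rest.

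\begin{corollary}
Assume that $(ii)$ holds, that $C=\vec{c}\vec{c}^T$, and that $M_i=A_i^TA_i$. If
$\vec{x}$ maximizes $\vec{c}^T\vec{x}$ subject to $\Vert A_i\vec{x}\Vert_2\leq\sqrt{b_i}$
for all $i\in[l]$, then $\vec{x}\vec{x}^T$ solves \eqref{P}.
\end{corollary}

\begin{proof}
These constraints say that $\vec{x}\vec{x}^T$ is feasible for \eqref{P}. They are
invariant under $\vec{x}\mapsto-\vec{x}$, so $\vec{x}$ also maximizes
$(\vec{c}^T\vec{x})^2=\langle C,\vec{x}\vec{x}^T\rangle$ subject to them. By
Theorem~\ref{theo:main}, this maximum is the value of \eqref{P}.
\end{proof}

\section{Extension to ``combined'' problems}

Deleting terms of $X$ does not affect any other variable that the problem may have. The
argument therefore applies to the combined problems of~\cite[Section~3]{Sag11}:
\begin{align}
 \sup &\quad \langle C,X\rangle+\langle R_0,Y\rangle+\vec{h}_0^T\vec{\lambda}
   \tag{$\mathrm{P}_{\mathrm{CMB}}$}\label{PC}\\
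 \textrm{s.t.} &\quad \langle M_i,X\rangle\leq
   b_i+\langle R_i,Y\rangle+\vec{h}_i^T\vec{\lambda},\qquad i\in[l],\nonumber\\
 &\quad X\succeq0,\quad Y\succeq0,\quad \vec{\lambda}\in\R^q.\nonumber
\end{align}
Here $C$ and the $M_i$ are as before, $R_0,\ldots,R_l$ are any symmetric matrices of
the same order as $Y$, and $\vec{h}_0,\ldots,\vec{h}_l\in\R^q$.

\begin{theorem}\label{theo:cmb}
Assume that Problem~\eqref{PC} is feasible.
\begin{itemize}
 \item[(a)] For each feasible $(X,Y,\vec{\lambda})$ there is a feasible
 $(X',Y,\vec{\lambda})$ with the same objective value and $\rank X'\leq r$.
 \item[(b)] There is an optimal solution with $\rank X\leq r$ if some
 $\vec{\mu}\geq\vec{0}$ satisfies
 \[
  \sum_{i=1}^l\mu_iM_i\succ C,\qquad R_0+\sum_{i=1}^l\mu_iR_i\prec0,\qquad
  \vec{h}_0+\sum_{i=1}^l\mu_i\vec{h}_i=\vec{0}.
 \]
 \item[(c)] If $C\neq0$, every optimal solution satisfies
 $\rank X\leq r+n-\min_{i\in[l]}\rank M_i$.
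\end{itemize}
\end{theorem}

Part $(a)$, applied to a maximizing sequence, gives Theorem~5 of~\cite{Sag11}. Parts
$(b)$ and $(c)$ give its Theorem~6. The hypotheses on the dual problem made there are
not needed for $(a)$ or $(c)$.

\section{Proof of the main theorem}

We first decompose $X$ so that only $r$ terms contribute to the objective.

\begin{lemma}\label{lem:dec}
Every $X\succeq0$ of order $n$ can be written as $X=\sum_{j=1}^n\vec{x}_j\vec{x}_j^T$,
where $C\vec{x}_j=\vec{0}$ for all $j>r$.
\end{lemma}

\begin{proof}
The nullspace of $CX^{1/2}$ has dimension at least $n-r$, so $\R^n$ has an orthonormal
basis $\vec{u}_1,\ldots,\vec{u}_n$ whose last $n-r$ vectors lie in this nullspace. Take
$\vec{x}_j=X^{1/2}\vec{u}_j$, and use $\sum_j\vec{u}_j\vec{u}_j^T=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Recall that for $M\succeq0$, $\vec{v}^TM\vec{v}=0$ implies $M\vec{v}=\vec{0}$. Hence
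$\nullspace S\subseteq\nullspace M_i$ for every $i$. Also, by taking orthogonal
complements, the inclusion in $(ii)$ is equivalent to
$\nullspace S\subseteq\nullspace C$.

\medskip
$(ii)\Rightarrow(iii)$. Let $X$ be feasible for \eqref{P}, and decompose it as in
Lemma~\ref{lem:dec}. A term with $j>r$ contributes $\vec{x}_j^TC\vec{x}_j=0$ to the
objective and $\vec{x}_j^TM_i\vec{x}_j\geq0$ to the $i$th constraint. Deleting these
terms thus leaves a feasible point of \eqref{Pr} with value $\langle C,X\rangle$.
Consequently, if $(\vec{x}_1,\ldots,\vec{x}_r)$ is any maximizer of \eqref{Pr}, then
$\sum_{j=1}^r\vec{x}_j\vec{x}_j^T$ is an optimal solution of \eqref{P}, and it has rank
at most $r$.

It remains to see that a maximizer exists. Since $C$ and all the $M_i$ vanish on
$\nullspace S$, projecting each $\vec{x}_j$ orthogonally onto
$\range S=(\nullspace S)^\perp$ changes none of the sums in \eqref{Pr}. So we may
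require $\vec{x}_j\in\range S$. On this subspace $S$ is positive definite, and the
constraints add up to $\sum_j\vec{x}_j^TS\vec{x}_j\leq\sum_ib_i$. The restricted
feasible set is therefore bounded. It is closed, and it contains the origin because
$b_i\geq0$, so the maximum is attained.

\medskip
$(iii)\Rightarrow(i)$ is trivial.

\medskip
$(i)\Rightarrow(ii)$. Any feasible $X$ gives $b_i\geq\langle M_i,X\rangle\geq0$. If
$\vec{v}\in\nullspace S$, then $t\vec{v}\vec{v}^T$ is feasible for all $t\geq0$ and has
value $t\,\vec{v}^TC\vec{v}$. Boundedness forces $\vec{v}^TC\vec{v}=0$, so
$\vec{v}\in\nullspace C$.
\end{proof}

\begin{remark}
The implication $(ii)\Rightarrow(iii)$ holds for every symmetric $C$, if $r$ is taken
to be the number of positive eigenvalues of $C$. To see this, let the $\vec{u}_j$ be an
orthonormal basis of eigenvectors of $X^{1/2}CX^{1/2}$, so that
$\vec{x}_j^TC\vec{x}_k=0$ for $j\neq k$. The $\vec{x}_j$ with
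$\vec{x}_j^TC\vec{x}_j>0$ then form a basis of a subspace on which $C$ is positive
definite, so there are at most $r$ of them. Deleting the other terms preserves
feasibility and does not lower the objective. The rest of the proof is unchanged. A
bound of this type is known for Gaussian wiretap channels~\cite{LC16}.
\end{remark}

\appendix
\section{Proof of Theorem~\ref{theo:cmb}}

$(a)$ Decompose $X$ as in Lemma~\ref{lem:dec} and set
$X'=\sum_{j\leq r}\vec{x}_j\vec{x}_j^T$. Then $\langle C,X'\rangle=\langle C,X\rangle$,
and $\langle M_i,X'\rangle\leq\langle M_i,X\rangle$ for all $i$.

\medskip\noindent
$(b)$ By $(a)$, it suffices to show that the supremum is attained. Let $t_0$ be the
value of some feasible point. Let $T$ be the set of triples $(X,Y,t)$ with $t\geq t_0$
such that, for some $\vec{\lambda}$, the point $(X,Y,\vec{\lambda})$ is feasible and
has value at least $t$. This set is nonempty. Apart from $X\succeq0$ and $Y\succeq0$,
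the conditions on $(X,Y,t,\vec{\lambda})$ are finitely many linear inequalities. A
coordinate projection of a polyhedron is a polyhedron (Fourier--Motzkin
elimination~\cite[\S12.2]{Sch86}), so $T$ is closed.

For $(X,Y,t)\in T$, multiply the $i$th constraint by $\mu_i$ and add all these
inequalities to
$t\leq\langle C,X\rangle+\langle R_0,Y\rangle+\vec{h}_0^T\vec{\lambda}$. The terms in
$\vec{\lambda}$ cancel, leaving
\[
 t+\Big\langle\sum_i\mu_iM_i-C,\ X\Big\rangle
  +\Big\langle-R_0-\sum_i\mu_iR_i,\ Y\Big\rangle\ \leq\ \sum_i\mu_ib_i .
\]
The matrices paired with $X$ and $Y$ are positive definite and $t\geq t_0$, so $t$,
$\trace X$ and $\trace Y$ are bounded on $T$. Hence $T$ is compact. A point of $T$ with
largest $t$, together with a corresponding $\vec{\lambda}$, gives an optimal solution.

\medskip\noindent
$(c)$ Let $(X,Y,\vec{\lambda})$ be optimal, and take the $\vec{x}_j$ and $X'$ as in
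$(a)$. Suppose that $\langle M_i,X'\rangle<\langle M_i,X\rangle$ for all $i$. Then
$(X'+\varepsilon I,Y,\vec{\lambda})$ is feasible for small $\varepsilon>0$, and its
value exceeds the optimum by $\varepsilon\trace C>0$, which is absurd. So
$\sum_{j>r}\vec{x}_j^TM_i\vec{x}_j=0$ for some $i$. All the $\vec{x}_j$ with $j>r$ then
lie in $\nullspace M_i$, and $\rank X\leq r+\dim\nullspace M_i=r+n-\rank M_i$.\qed

\end{document}
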